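# Uncomputable Radner Equilibria in Finitely Described Economies with Debt Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite-horizon Radner economies with one good, one bond, debt limits and finitely many agents with identical preferences, each economy being specified by finitely many rational numbers. For the utility $\log(c-1)$, every effectively closed compact subset of $(0,\infty)$ is the set of initial equilibrium interest factors of such an economy, even without uncertainty. No other set occurs if equilibria are uniformly bounded. Hence existence of equilibrium is undecidable, and some economy has equilibria but none with a computable initial interest rate. In these economies debt limits vary with the agent and the date, and endowments may fall below subsistence. We also treat a common constant limit that every agent can always repay. With a piecewise linear utility and Markov shocks, equilibrium prices then reproduce exactly the solutions of any periodic affine multistage stochastic variational inequality on a cube, with finitely many leads and lags, driven by coin tosses. One such economy has no computable equilibrium.

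**Keywords** Radner equilibrium; Debt limits; Stochastic variational inequality; Computability

## 1 Introduction

The equilibrium of plans, prices and price expectations was introduced by Radner [12], for agents who trade in a sequence of markets subject to bounds on short sales. On a finite event tree, Milasi and Scopelliti [10] expressed it as a stochastic quasi-variational inequality in the framework of Rockafellar and Wets [14], and proposed a procedure for computing it.

In many applications the tree is infinite and is generated by a finite Markov chain (see, e.g., [4, 6]). The economy still has a finite description, so one can ask which equilibrium sets are possible and whether some procedure approximates an equilibrium. With a finite horizon and semialgebraic marginal utilities, Tarski's theorem [17] answers both questions: the equilibrium values of a price form a computable finite union of points and intervals. With an infinite horizon, Kubler and Schmedders [6] showed that small errors in the first-order conditions do not imply closeness to an equilibrium, and Kubler [5] gave a verifiable sufficient condition for closeness.

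This paper answers the two questions for two classes of economies with one good and one bond. In the first class, all agents have the same discount factor and the generalized logarithmic utility $\log(c-1)$ of [15], for which prices have a closed form when no debt limit binds. With debt limits, we prove that any compact set of positive numbers whose complement can be enumerated by an algorithm is the set of initial equilibrium interest factors. Among economies with uniformly bounded equilibria, these are the only such sets (Theorem 2). No uncertainty is needed, and the number of agents is fixed. In particular, existence of equilibrium is undecidable, and all equilibrium values of the initial interest rate can be uncomputable.

That construction uses limits that depend on the agent and the date, and endowments that may be below subsistence. The second class has neither feature: the limit is a common constant, smaller than every endowment, and the common utility is piecewise linear. Here we reverse the passage from economies to variational inequalities made in [10], by realizing a general family of affine multistage stochastic variational inequalities as equilibrium problems (Theorem 3). We deduce that one such economy has equilibria, none of which can be approximated by an algorithm to within a fixed error at all nodes (Theorem 4).

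The closest earlier results are those of Mas-Colell [9], who showed that every nonempty compact set of positive normalized prices is the equilibrium set of a static economy, and of Richter and Wong [13], who built a static economy with computable data and no computable equilibrium. There, as in the dynamic theorem of Boldrin and Montrucchio [1], the complexity is placed in the preferences. Here the preferences are elementary, and the complexity arises from trade. The hardness results for finite markets in [2, 3] concern decidable problems.

We borrow three ideas. Debt-constrained agents behave like a succession of short-lived ones (see Woodford [18]). Groups of traders can impose arithmetic relations on prices [2, 3]. Piecewise affine maps can simulate Turing machines (Moore [11], Siegelmann and Sontag [16]).

Section 2 describes the model. Section 3 gives two tools for logarithmic utility, Section 4 uses them to realize linear systems with binary variables, and Section 5 characterizes the sets of equilibrium interest factors. Section 6 realizes stochastic variational inequalities, and Section 7 draws the consequences for computation.

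## 2 Set up of the Model

Dates are $t=0,1,\dots$. An exogenous state follows a finite Markov chain with a given initial state and rational transition probabilities. The histories of positive probability are the *nodes* of the event tree. All processes are nonanticipative, and $\mathbb E_t$ denotes expectation conditional on the history up to $t$.

There are $I$ agents. Agent $i$ has a rational endowment $e_{it}>0$ and a rational debt limit $b_{it}\ge0$, both functions of the current state. The economy is *deterministic* if every state has exactly one successor. In that case $e_i$ and $b_i$ are simply eventually periodic sequences.

A bond bought at date $t$ costs $q_t>0$ and pays one unit of the good at $t+1$. All agents have the same rational discount factor $\beta\in(0,1)$ and the same concave, strictly increasing utility $u$, defined on an interval $D$. A *plan* of agent $i$ is a pair $(c,z)$ with
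$$c_t\in D,\qquad z_t\ge -b_{it},\qquad c_t+q_tz_t=e_{it}+z_{t-1},$$
where initial bond holdings are zero. Its utility is $\mathcal U(c):=\limsup_T\mathbb E\sum_{t\le T}\beta^tu(c_t)$. The plan is *optimal* if $\mathcal U(c)$ is finite and maximal.

**Definition 1.** *An* equilibrium *of the economy $\mathcal E$ consists of prices $q$ and optimal plans $(c_i,z_i)$ such that $\sum_iz_{it}=0$ at every node. Its* initial interest factor *is $1/q_0$. The set of these factors over all equilibria is denoted by $\mathcal R(\mathcal E)$.*

By the budget equations, the market for the good clears as well. We consider two alternative assumptions.

**Assumption L.** $D=(1,\infty)$ and $u(c)=\log(c-1)$.

**Assumption P.** $D=[0,\infty)$, $u$ is piecewise linear with five pieces and rational data, and $b_{it}=1<e_{it}$ for all agents and states.

Assumption P places us in the usual setting of existence theory with debt constraints (see, e.g., [7]). The following conditions are standard.

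**Proposition 1.** *Let $(c,z)$ be a plan with $c$ in the interior of $D$ at every node. If it is optimal, there is a process $\mu$ such that*
$$\mu_t\in\partial u(c_t),\qquad q_t\mu_t\ge\beta\,\mathbb E_t\mu_{t+1},\quad\text{with equality if }z_t>-b_t. \tag{1}$$
*Conversely, if (1) holds and $u(c),\mu,q,z$ are bounded, the plan is optimal. It is then the only optimal plan if $u$ is strictly concave.*

*Proof.* Varying only $z_0,\dots,z_{T-1}$ gives a finite concave program, whose optimality conditions are (1) for $t<T$. The sets $\partial u(c_t)$ are compact, so a diagonal argument yields $\mu$.

Conversely, for any plan $(c',z')$, concavity and summation by parts give
$$\mathbb E\sum_{t\le T}\beta^t\big(u(c'_t)-u(c_t)\big)\le\mathbb E\sum_{t\le T}\beta^t\mu_t(c'_t-c_t)\le\beta^T\,\mathbb E\big[\mu_Tq_T(z_T+b_T)\big]\to0 .$$
If $u$ is strictly concave and $c'\ne c$, the first inequality has a gap bounded away from zero for large $T$. □

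## 3 Logarithmic utility: preliminary notions

In this section and the next, the economy is deterministic and satisfies Assumption L. Define present-value prices, up to a positive factor, by $p_{t+1}=q_tp_t$. For a given agent, put
$$g_t:=e_t-1,\qquad w_t:=p_t(c_t-1),\qquad A_t:=p_{t+1}z_t .$$
We call these her *net endowment*, *spending* and *saving*. The budget equation and (1) become
$$A_t=A_{t-1}+g_tp_t-w_t,\qquad w_{t+1}\ge\beta w_t,\quad\text{with equality if }z_t>-b_t. \tag{2}$$
Multiplying $g$ and $b$ by a positive number multiplies the optimal $w$ and $A$ by that number. We may therefore ignore the requirement $e>0$, since a common rescaling of all agents restores it without changing equilibrium prices.

For a finite interval $J$ of dates and any date $t$, let
$$\theta^J_t:=\frac{\sum_{s\in J,\,s\le t}\beta^s}{\sum_{s\in J}\beta^s},\qquad \ell^J_t(g,p):=\sum_{s\in J,\,s\le t}g_sp_s-\theta^J_t\sum_{s\in J}g_sp_s .$$
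This is the saving of an agent who enters and leaves $J$ without bonds and is unconstrained in between. It is bilinear in $(g,p)$, and it vanishes for $t<\min J$ and for $t\ge\max J$. It bounds the true saving from below at all prices.

**Proposition 2.** *Let $J=[a,d]$. Suppose that $b_d=0$, and that $b_{a-1}=0$ or $a$ is the initial date. Then every optimal plan satisfies $A_t\ge\ell^J_t(g,p)$ for $t\in J$.*

*Proof.* By (2), $w_s/\beta^s$ is nondecreasing. Hence
$$\sum_{s=a}^tw_s\le\theta^J_t\sum_{s\in J}w_s=\theta^J_t\Big(A_{a-1}+\sum_{s\in J}g_sp_s-A_d\Big).$$
It follows that $A_t\ge\ell^J_t+(1-\theta^J_t)A_{a-1}+\theta^J_tA_d$, and $A_{a-1},A_d\ge0$. □

The next result shows that sums of these forms can be prescribed freely at every second date.

**Proposition 3.** *Let $W=[a,d]$ with $d-a\ge2$. For each even $t\in[a,d-1]$, let $\Phi_t$ be a rational linear form in $(p_s)_{s\in W}$. Then there are vectors $g^J\in\mathbb Q^J$, one for each interval $J\subseteq W$, such that*
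$$\sum_{s\in J}g^J_s=\sum_{s\in J}\beta^{s-\min J} \tag{3}$$
*and $\sum_J\ell^J_t(g^J,\cdot)=\Phi_t$ for all these $t$. They can be chosen to depend affinely on the coefficients of the $\Phi_t$.*

*Proof.* It suffices to show that families $(g^J)$ in which every $g^J$ has sum zero produce all tuples $(\Phi_t)$. Indeed, the resulting linear map then has a rational right inverse, which we use to correct any fixed family satisfying (3).

Fix $s\in[a,d-1]$, and let $g$ equal $1$ at $s$, $-1$ at $s+1$ and $0$ elsewhere. For $J\supseteq\{s,s+1\}$,
$$\ell^J_t(g,p)=p_{s+1}\mathbf 1_{t=s}+(p_s-p_{s+1})\big(\mathbf 1_{t\ge s}-\theta^J_t\big). \tag{4}$$
Taking $g^J=-\lambda_Jg$ with $\sum_J\lambda_J=0$ thus produces $(p_s-p_{s+1})\Theta_t$, where $\Theta:=\sum_J\lambda_J\theta^J$.

The increments of $\theta^J$ are proportional to the vector $(\beta^t\mathbf 1_{t\in J})_t$. Enlarging $J$ one date at a time shows that these vectors span $\{v\in\mathbb R^W:v_{s+1}=\beta v_s\}$. Hence $\Theta$ can be any sequence with
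$$\Theta_{a-1}=\Theta_d=0,\qquad \Theta_{s+1}-(1+\beta)\Theta_s+\beta\Theta_{s-1}=0 .$$
At least two consecutive indices among $s-1,s,s+1$ lie in $[a,d-1]$, and one of them is odd. So the values of $\Theta$ at the even dates of $[a,d-1]$ are arbitrary.

We can therefore produce any difference $p_s-p_{s+1}$ at one even date $t$, with zero at the other even dates. Using (4) with $s=t$ and removing the differences, we can also produce $p_{t+1}$ there. These forms span all linear forms on $\mathbb R^W$. □

## 4 The equilibrium model of a linear system

**Definition 2.** *A* linear system *$\Sigma$ has unknowns $x^k\in[0,1]^n$, $k\ge0$. It consists of finitely many rational affine weak inequalities on $x^0$, finitely many such inequalities imposed on every pair $(x^k,x^{k+1})$, and a set of* binary *indices $j$ for which $x^k_j\in\{0,1\}$ is required for all $k$.*

**Definition 3.** *An economy satisfying Assumption L is* bounded *if there is $C$ such that $q_t$ and $c_{it}-1$ lie in $[1/C,C]$ for all agents, nodes and equilibria.*

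**Theorem 1.** *Let $\beta\in(0,1)$ and $0<R_-<R_+$ be rational, and let $\Sigma$ be a linear system. One can compute a bounded deterministic economy satisfying Assumption L whose equilibria are in bijection with the solutions of $\Sigma$. The equilibrium associated with $x$ has initial interest factor $R_-+(R_+-R_-)x^0_1$. The numbers of agents and states are bounded in terms of $n$ and the number of inequalities.*

*Proof.* We number the dates $-1,0,1,\dots$ and normalize $p_0=1$, so that the initial interest factor is $p_{-1}$. Let $\delta>0$ be a small rational number. The constants in $O(\cdot)$ are computable from $\beta,\Sigma,R_\pm$ and do not depend on $\delta$.

*Tests.* Let $P:=4n$. The unknown $x^k_j$ is represented at date $kP+4j-2$ by
$$p_{kP+4j-2}=1+\delta x^k_j. \tag{5}$$
This date is called *binary* if $j$ is. At *stage* $k$, with $r:=kP$, we shall impose:

(a) $p_t=p_r$ for all multiples $t$ of $4$ in $(r,r+P]$;

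(b) $|p_t-1|\le2\delta$ for all odd $t$ in $(r,r+P)$;

(c) the bounds $x^k\in[0,1]^n$, the inequalities on $(x^k,x^{k+1})$ and, if $k=0$, those on $x^0$.

If (a) holds at all stages, then $p_r=p_{r+P}=1$. Each inequality in (b), and each one in (c) after multiplication by $\delta$, then reads $\Lambda(p)\le0$ for a linear form $\Lambda$ in $p_{r+1},\dots,p_{r+2P}$. The coefficients of $\Lambda$ are $O(1)$ and their sum is $O(\delta)$. We rewrite this inequality as $p_r\le p_{r+P}-\Lambda(p)$.

Thus (a)–(c), taken over all stages, are equivalent to a family of *tests*
$$p_r\le H(p)\qquad\text{or}\qquad p_r\ge H(p),$$
where $H$ is a linear form in $p_{r+1},\dots,p_{r+2P}$ whose coefficients are $O(1)$ and sum to $1+O(\delta)$. If all tests hold, then $|p_t-1|\le2\delta$ for all $t\ge0$.

*Tasks.* An agent is *idle* at date $t$ if $b_t=0$ and $g_t=1$, except that $g_{-1}=\delta$ for an agent idle at date $-1$. When not idle she performs a *task*, which prescribes $g$ on an interval $J$. Her limit is $0$ at the last date of $J$ and, unless stated otherwise, a large number $\bar b$ at the other dates. Each task has a *nominal saving*, and the nominal saving of an idle agent is zero. There are three kinds of task.

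- A *plain task* has net endowments satisfying (3). Its nominal saving is $\ell^J$.

- A *switch* on $J=[r,d]$ is defined by a linear form $H$ in the prices of $J':=[r+1,d]$. With $\kappa:=\sum_{s\in J'}\beta^{s-r}$, it has $b_r=0$, $g_r=1$ and $\sum_{s\in J'}g_sp_s=\kappa H(p)$. Then
$$\ell^{J'}_r=0,\qquad \ell^J_r=\frac{\kappa}{1+\kappa}\big(p_r-H(p)\big). \tag{6}$$
Its nominal saving is $\ell^{J'}$ or $\ell^J$, as specified below.

- There are two *opening tasks*, each with nominal saving $\ell^J$. The first has $J=[-1,0]$, $g_{-1}=\delta(1+\beta)/\beta$ and $g_0=0$. The second has $J=[-1,2]$ and $\sum_{s\in J}g_sp_s=\delta(1+\beta+\beta^2+\beta^3)H_0(p)$, where
$$H_0(p):=R_-p_0+(R_+-R_-)(p_2-p_0)/\delta .$$
Their net endowments are $O(1)$. At date $-1$ their nominal savings sum to $\delta(p_{-1}-H_0(p))$, and at later dates these savings do not involve $p_{-1}$.

*The economy.* Stage $k$ uses the window $W_k:=[kP,kP+2P]$ and has the following tasks.

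1. For each of its tests, a switch on $W_k$ with the form $H$ of the test. The nominal saving is $\ell^{J'}$ for a test $p_r\le H$, and $\ell^J$ for a test $p_r\ge H$.
2. For each binary date $t$ of $x^k$, a switch on $[t,t+2]$ with $H=(1+\delta/2)p_{t+2}$ and nominal saving $\ell^{J'}$. Let $\gamma$ denote $\kappa/(1+\kappa)$ for these switches.
3. If $k=0$, the two opening tasks.
4. One plain task for each subinterval of $W_k$. By Proposition 3, we choose them so that the nominal savings of all tasks of stage $k$ sum to $-\gamma(p_t-p_{t+2})/2$ at each binary date $t$ of $x^k$, and to zero at every other even date. Their net endowments are $O(1)$.

Each task of stage $0$ is given to an agent of its own. The tasks of the stages $k\ge1$ can be taken to be translates of each other. Since $W_k\cap W_{k+3}=\emptyset$, three agents taking turns can perform all translates of a task.

Finally, a *market maker* performs the plain task $g=(1,\beta)$ on $[t,t+1]$ for every odd $t\ge1$, and all her data $g,b$ are multiplied by a large number $N$. Her nominal saving is $N\beta(p_t-p_{t+1})/(1+\beta)$ at odd $t\ge1$ and zero otherwise. This defines a finite economy with period $3P$ from date $3P$ on.

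**Claim 1** *Let $\delta$ be small and $\bar b$ large. If all tests hold and $0<p_{-1}\le R_+$, every agent has a unique optimal plan. In a switch she saves $\ell^{J'}$ if $p_r\le H$, and $\ell^J$ if $p_r\ge H$. At all other dates her saving is nominal.*

We check (2) for this plan. Inside an interval on which a rule $\ell^J$ or $\ell^{J'}$ is used, $w_{t+1}=\beta w_t$. In a plain task or a switch starting at $a$, we have $w_t=\beta^{t-a}(1+O(\delta))$, apart from the market maker's factor $N$. At an idle date $t\ge0$, we have $w_t=1+O(\delta)$. In an opening task, and at the idle date $-1$, spending is positive and $O(\delta)$, because $H_0(p)\in[R_-,R_+]$.

So at an idle date or at the end of a task, current spending is at most $1+O(\delta)$ and the next spending is $1+O(\delta)$. As $\beta<1$, this gives $w_{t+1}\ge\beta w_t$, and the limit binds at these dates.

Consider the first date of a switch. If $p_r\le H$, then $A_r=0$ and $w_{r+1}=\beta H\ge\beta w_r$. If $p_r\ge H$, then $A_r\ge0$ by (6). All savings are $O(1)$, so the limits $\bar b$ are respected. Proposition 1 proves the claim.

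**Claim 2** *In every equilibrium, all tests hold and $p_{-1}\le R_+$.*

By Proposition 2 and the zero limits, every agent saves at least her nominal saving at every date. At $r=kP$ the nominal savings sum to zero, and so do the true savings. Hence each agent saves exactly her nominal amount at $r$.

The agent who performs the switch of a test of stage $k$ satisfies $A_r\ge\max\{0,\ell^J_r\}$. If her nominal saving is $\ell^{J'}$, we get $\ell^J_r\le0$. If it is $\ell^J$, we get $\ell^J_r\ge0$. By (6), the test holds in both cases. At date $-1$ we have $0=\sum_iA_{i,-1}\ge\delta(p_{-1}-H_0(p))$, so $p_{-1}\le H_0(p)\le R_+$.

**Claim 3** *For large $N$, relation (5) gives the required bijection.*

By Claims 1 and 2, equilibrium prices are exactly those which pass the tests, have $0<p_{-1}\le R_+$, and make the savings of Claim 1 sum to zero. When the tests hold, only the switches at binary dates can depart from their nominal saving, and only at their first two dates. Market clearing therefore says the following.

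At date $-1$, it says $p_{-1}=H_0(p)=R_-+(R_+-R_-)x^0_1$. At even dates that are not binary, it holds automatically. At a binary date with $p_t=1+\delta\xi$ we have $p_{t+2}=1$, and it says
$$\gamma\delta\Big(\max\{0,\xi-\tfrac12\}-\tfrac\xi2\Big)=0,\qquad\text{that is,}\qquad\xi\in\{0,1\}.$$
Thus every equilibrium yields a solution of $\Sigma$. At odd $t\ge1$, it says
$$p_t=p_{t+1}-\frac{1+\beta}{N\beta}\,S_t(p), \tag{7}$$
where $S_t$ is the total saving of the agents other than the market maker.

Now fix a solution of $\Sigma$. It determines $p_{-1}$, all even prices, which lie in $[1,1+\delta]$, and the rule used in every switch. Each $S_t$ is then an affine function of a bounded number of odd prices, with coefficients $O(1)$. For $N$ large, independently of the solution, the right side of (7) is a contraction of the box (b) into itself in the supremum norm. So exactly one choice of odd prices completes the solution to an equilibrium.

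The formulas for spending in Claim 1, together with $p_{-1}\in[R_-,R_+]$, show that the economy is bounded. □

## 5 The set of equilibrium interest factors

A set $X\subseteq\mathbb R$ is *effectively closed* if some algorithm lists open intervals with rational endpoints whose union is $\mathbb R\setminus X$.

We use machines with a finite control, two binary stacks and an infinite binary input. Depending on the control state and on the tops of the stacks, a step pushes a symbol, pops one, or reads the next input digit, and it changes the control state. Such machines simulate Turing machines. Following [16], a stack $v_1\dots v_l$ with top $v_1$ is coded by
$$\zeta=\sum_{j\le l}(2v_j+1)4^{-j}.$$
The code lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$ according as the stack is empty, has top $0$, or has top $1$. Pushing $v$ gives $(\zeta+2v+1)/4$, and popping $v$ gives $4\zeta-2v-1$.

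**Theorem 2.** *Let $\beta\in(0,1)$ be rational. For $X\subseteq(0,\infty)$ the following are equivalent:*

*(i) $X$ is compact and effectively closed;*

*(ii) $X=\mathcal R(\mathcal E)$ for a bounded deterministic economy with discount factor $\beta$ satisfying Assumption L;*

*(iii) the same holds for a bounded economy that need not be deterministic.*

*The economy in (ii) can be computed from an algorithm for the complement of $X$ and positive rational bounds on $X$. Its numbers of agents and states are bounded by absolute constants.*

*Proof.* (i)⇒(ii). Choose rational numbers $0<R_-<R_+$ with $X\subseteq[R_-,R_+]$, and let $Y:=(X-R_-)/(R_+-R_-)$.

Consider the following fixed machine. It starts with a program that lists the complement of $Y$ on its first stack. In its $l$-th phase it reads the $l$-th input digit and runs the program for $l$ steps. It halts if one of the intervals listed so far contains the closed dyadic interval determined by the digits read. On any binary expansion of $y\in[0,1]$, the machine runs forever if and only if $y\in Y$.

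Represent a configuration by $(y,\zeta_0,\zeta_1,\zeta_2)\in[0,1]^4$. Here $\zeta_0$ is a rational label of the control state, $\zeta_1$ and $\zeta_2$ code the stacks, and $y$ is the value of the unread input. Reading the digit $v$ is allowed when $2y-v\in[0,1]$, and it replaces $y$ by $2y-v$. The halting state has no successor. The one-step relation is then described by a finite union of rational polytopes $Q_1,\dots,Q_L\subseteq[0,1]^8$.

Add binary unknowns $\chi_1,\dots,\chi_L$ with sum $1$, and relax each inequality of $Q_l$ by $M(1-\chi_l)$, with $M$ large. Prescribe the initial control state and stacks, and leave the first coordinate $y$ free. The solutions of this linear system describe exactly the infinite runs, so the possible values of $x^0_1$ form the set $Y$. Theorem 1 gives (ii). Only the initial stack and $R_\pm$ depend on $X$, which proves the last assertions.

(ii)⇒(iii) is trivial.

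(iii)⇒(i). Take a rational $C$ as in Definition 3. Holdings are bounded by the debt limits and market clearing. By Proposition 1, the equilibria are exactly the points of a product of compact intervals that satisfy the budget equations, market clearing and (1). Since $\mu=1/(c-1)$, these are closed semialgebraic conditions, each in finitely many variables.

Let $X_T$ be the set of values of $1/q_0$ compatible with the conditions up to date $T$. These sets are compact and decreasing, and $X=\bigcap_TX_T$ by compactness. By [17] it is decidable whether a rational open interval misses $X_T$. Listing all such intervals, for all $T$, proves (i). □

**Corollary 1.** *Fix a rational $\beta\in(0,1)$. Among bounded deterministic economies satisfying Assumption L, with the numbers of agents and states bounded as in Theorem 2:*

*(i) it is undecidable whether an equilibrium exists;*

*(ii) it is undecidable whether $\mathcal R(\mathcal E)=\{1\}$ or $\mathcal R(\mathcal E)=\{1,2\}$, given that one of the two holds;*

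*(iii) some economy has equilibria, and in each of them the initial interest rate is an uncomputable real number.*

*Proof.* Given a Turing machine, let $X$ be $\{2\}$ if it never halts and empty otherwise. An algorithm for the complement of $X$ can be written down from the machine. Applying Theorem 2 to $X$ gives (i), and applying it to $X\cup\{1\}$ gives (ii).

By [8], there is an algorithmically listed union $U$ of rational open intervals, of measure less than $1$, that contains every non-random point of $[1,2]$, and so every computable point. Taking $X=[1,2]\setminus U$ gives (iii). □

**Remark 1.** If no limit binds in a deterministic economy, summing (2) over agents gives $q_t=\beta\sum_ig_{it}/\sum_ig_{i,t+1}$. The phenomena above are therefore due to the debt limits. Part (ii) shows that no algorithm decides in general whether a candidate price is near an equilibrium price, so that sufficient conditions such as that of [5] cannot be turned into a decision procedure for this class.

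## 6 From stochastic variational inequalities to economies

We now turn to Assumption P. Let $m\ge3$ and let $P$ be a positive multiple of $2m$. Consider *rounds* $k=0,1,\dots$, with an independent fair coin tossed at the start of rounds $P,2P,\dots$. Let $\omega_k\in\{0,1\}$ be the latest outcome, with $\omega_k=*$ for $k<P$. In the rest of the paper, $\mathbb E_k$ is expectation conditional on the coins up to round $k$. Define
$$F_k(x):=d_k+\sum_{|j|<m}a_{k,j}\,x_{k+j},\qquad x_k:=0\ \text{ for }k<0 .$$
The coefficients are rational numbers in $[-1,1]$, which is only a normalization. The $a_{k,j}$ are $P$-periodic in $k\in\mathbb Z$, and $d_k$ is a function of $(k\bmod P,\omega_k)$.

The multistage stochastic variational inequality asks for a nonanticipative $x$ with values in $[0,1]$ such that $\mathbb E\sum_k\beta^kF_k(x)(y_k-x_k)\ge0$ for all such $y$. Equivalently, writing $[\,\cdot\,]$ for the projection onto $[0,1]$,
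$$x_k=\big[x_k-\mathbb E_kF_k(x)\big]\qquad\text{at every node.} \tag{8}$$
A solution exists by the Schauder–Tychonoff theorem. No monotonicity is assumed.

**Theorem 3.** *Let $\beta\in(0,1)$ be rational and $\delta:=(1-\beta)/10$. From $F$ one can compute an economy with $3m+2$ agents, satisfying Assumption P, whose equilibrium price processes are exactly*
$$q_{2k}=1+\delta+\delta x_k,\qquad q_{2k+1}=1/q_{2k},$$
*where $x$ ranges over the solutions of (8).*

*Proof.* Round $k$ consists of a *morning* $2k$ and an *afternoon* $2k+1$. The exogenous state is the date modulo $2P$ together with $\omega_k$. Put $I:=3m+2$, $\rho:=1+\delta$, $\eta:=\delta/(100m^2)$ and $\alpha_{k,j}:=-\eta a_{k,j}$. Define
$$\sigma_0=1<\sigma_1=\frac{1+\delta}\beta<\sigma_2=\frac{1+2\delta}\beta<\sigma_3=\beta^{-2}<\sigma_4=8\beta^{-2m}\sigma_3,\qquad K:=10I\sigma_4 .$$
The utility has breakpoints $K,2K,3K,4K$, and its slopes from left to right are $\sigma_4,\dots,\sigma_0$.

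A *swap of size $\alpha$* in a round is the endowment $K-\rho\alpha$ in the morning and $K+\alpha$ in the afternoon. There are three groups of agents.

- There are $m$ *savers*, one for each residue modulo $m$, each *due* in the rounds of her residue. If she is due in round $\tau$, she has a swap of size $\alpha_{\tau,j}$ in round $\tau+j$ for $-m<j\le0$, with three changes. We add $1$ on the morning of round $\tau-m+1$, unless this is date $0$. We subtract $\eta\delta d_\tau$ on the morning of round $\tau$. We replace the afternoon endowment of round $\tau$ by $K/2$.

- There are $2m$ *planners*, one for each residue and each $h\in\{0,1\}$. If she is due in round $\tau\in\mathbb Z$, she has $3K/2$ at both dates of that round, and a swap of size $\alpha_{\tau,j}/2$ in round $\tau+j$ for $0<j<m$. We subtract a *payment* of $3/2$ on the morning of round $\tau+1$, and one of $1/2$ on the morning of round $\tau+m-1$. As an exception, her endowment is $3K/2$ on the morning of any round $k\equiv0\pmod P$ with $\omega_k\ne h$. This includes date $0$.

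- Two *dealers* are *on duty* in alternate rounds. Off duty, a dealer has $3K/2$ at both dates. On duty in round $k$, she has $9K/2$ in the morning and $3K-3-\alpha_{k,0}-N_k$ in the afternoon. Here $N_k$ is the total size of the swaps of the savers and planners who are not due.

A *kink node* of a saver or planner is one where her endowment is within $2$ of $K$. An agent is *free* at a node if $z>-1$. In Claims 1–4 we fix an equilibrium.

**Claim 1** *At every node, $q\le\sigma_4$ and $|c_i-e_i|\le K/5$.*

Holdings lie in $[-1,I]$. Suppose that $q>\sigma_4$ at some node. An agent with $z\ge0$ can sell one more bond there and consume the proceeds, gaining at least $q$. She reaches the next node with a shortfall of at most $1$. If $c\ge1$ there, she absorbs it by consuming less. If $c<1$, then $qz\ge K/2-2>I$, so $z>0$ and $q>1$, and she passes on a smaller shortfall by reducing $z$. Along each path she loses at most $\sigma_4$, which contradicts optimality. The second bound follows from the budget equation.

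Proposition 1 now provides multipliers $\mu$. The endowments $K/2$, $3K/2$ and $9K/2$ force $\mu=\sigma_4$, $\sigma_3$ and $\sigma_0$, respectively. At a kink node $\mu\in[\sigma_3,\sigma_4]$, and
$$\mu<\sigma_4\Rightarrow c\ge K,\qquad \mu>\sigma_3\Rightarrow c\le K. \tag{9}$$

The dealer on duty has multipliers $1$, $\nu_k/\beta$, $\beta^{-2}$ at dates $2k$, $2k+1$, $2k+2$, where $\nu_k=\rho+\delta x_k$ for some $x_k\in[0,1]$. By (1),
$$q_{2k}\ge\nu_k,\qquad q_{2k+1}\ge1/\nu_k. \tag{10}$$
All prices therefore exceed $\max\{\beta,4/5\}$, and a free agent has $\mathbb E_t\mu_{t+1}>\mu_t$. It follows that $z=-1$ for the dealer off duty at both dates, for a saver on her due afternoon, and for a planner on her due morning and on the afternoon before it.

**Claim 2** *Equality holds in (10).*

We show that the dealer on duty is free at both dates.

At a kink node, a saver either has $z=-1$ or is free, and in the second case $c\ge K$ by (9). She begins each cycle with zero wealth, counting the added unit. By (10) we have $q_{2k}\ge1$ and $q_{2k}q_{2k+1}\ge1$. So a nonnegative upper bound on her holdings needs to be raised by at most $3\eta$ per round, and $z\le3m\eta$.

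For a planner, every node from her due afternoon to the last morning of her cycle has exactly one successor that is a kink node. Mark the values there by $+$. Any other successor has $\mu=\sigma_3$. Hence either $z=-1$, or $\mu^+>\sigma_3$ and (9) gives
$$z\le q^+z^++K-e^+ .$$
Suppose that $y\in[-1,-2/5]$ is an upper bound for her afternoon holdings in a round in which she is not due. By the last inequality and (10), her morning holdings in that round are negative and cost at most $y+\eta$. Her holdings on the preceding afternoon are then at most $y+2\eta$ plus that morning's payment, if any. Start from $y=-1$ in the last round of the cycle and go backward. Her holdings are negative throughout, except on her due afternoon, when they are at most $1+2m\eta$.

In the morning, the agents other than the dealer on duty thus hold at most $-1+3m^2\eta$ in total. In the afternoon they hold at most $-2+2(1+2m\eta)+3m^2\eta$. Both numbers are less than $1$, so the dealer is free, and the claim follows.

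In particular, every product of consecutive prices lies in $[5/6,6/5]$.

**Claim 3** *Savers and planners consume $K$ at all their kink nodes.*

For a saver, iterating (1) up to her due afternoon gives $\mu\ge\frac56\beta^{2m}\sigma_4>\sigma_3$, so $c\le K$. Her holdings are then at least those obtained by consuming $K$. Under that rule, a full round with a swap of size $\alpha$ changes her holdings by $\alpha(\nu_k-\rho)=\alpha\delta x_k$, and they stay above $-3m\eta$. So she is free at every kink node, and (9) gives $c=K$.

For a planner, iterate (1) from her most recent node that is not a kink node. At most one coin is tossed in between, so $\mu\le2\cdot\frac65\beta^{-2m}\sigma_3<\sigma_4$ and $c\ge K$. Going backward from $z=-1$ on the last afternoon, her holdings are at least those defined by $z=q^+z^++K-e^+$. The latter are at least $-1/\rho-\eta>-1$ on the last morning, and at least $-1/2-2m\eta$ earlier. So she is free at the predecessor of every kink node. This gives $\mu>\sigma_3$ at the kink node, and hence $c=K$.

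**Claim 4** *The process $x$ solves (8).*

By Claim 3, the saver due in round $k$ enters the afternoon with $V/\nu_k$ bonds, where
$$V=\delta\sum_{j<0}\alpha_{k,j}x_{k+j}-\rho\alpha_{k,0}-\eta\delta d_k .$$
The due planner of type $h$ leaves the afternoon with $1-\frac\delta2\sum_{j>0}\alpha_{k,j}x^h_{k+j}$ bonds, where $x^h$ is taken along the continuation in which the next coin shows $h$. Writing $r:=1/\nu_k$, the excess demands $c-e$ on this afternoon are as follows.

| Agents | Total excess demand |
|---|---|
| dealer off duty | $-1+r$ |
| due saver | $r(1+V)$ |
| the two due planners | $-2-2r+r\delta\sum_{j>0}\alpha_{k,j}\mathbb E_kx_{k+j}$ |
| other savers and planners | $-N_k$ |
| dealer on duty, consuming $c$ | $c-3K+3+\alpha_{k,0}+N_k$ |

They sum to zero. Since $\alpha_{k,0}=r\alpha_{k,0}(\rho+\delta x_k)$, we obtain
$$c-3K=r\eta\delta\,\mathbb E_kF_k(x). \tag{11}$$
If the right side is positive, the dealer's multiplier is $\sigma_1$, so $x_k=0$. If it is negative, her multiplier is $\sigma_2$, so $x_k=1$. This is (8).

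**Claim 5** *Every solution of (8) arises from an equilibrium.*

Define $q$ as in the statement. Give the savers, the planners and the dealer off duty the holdings found above, and let the dealer on duty clear the bond market. Her holdings exceed $-1$ by the count in Claim 2. Define consumption by the budget equations. Then $|c-e|\le K/5$, consumption equals $K$ at kink nodes, and (11) holds.

By (8) and (11), $\nu_k/\beta$ is a supergradient of $u$ at the afternoon consumption of the dealer on duty. At kink nodes, define $\mu$ by equality in (1): backward from $\sigma_4$ for savers, and forward from $\sigma_3$ for planners. These multipliers lie in $[\sigma_3,\sigma_4]$, by $q>\beta$ and the estimates in Claim 3. The remaining multipliers are determined by the endowments. Wherever $z_t=-1$ we have $\mu_{t+1}\le\mu_t$, so (1) holds everywhere. Proposition 1 shows that all plans are optimal. □

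## 7 Limits of computation procedures

**Theorem 4.** *Let $\beta\in(0,1)$ be rational and $\varepsilon:=(1-\beta)/30$.*

*(i) Some economy with discount factor $\beta$ satisfying Assumption P has equilibria, but no computable map from nodes to rationals is within $\varepsilon$ of one of its equilibrium price processes at all nodes.*

*(ii) No algorithm, given an economy with discount factor $\beta$ that satisfies Assumption P and has an equilibrium, always returns a number within $\varepsilon$ of the price $q_0$ of some equilibrium.*

*Proof.* Let $(\varphi_n)$ be a standard enumeration of the partial computable functions. No total computable $f:\mathbb N\to\{0,1\}$ satisfies $f(n)=\varphi_n(n)$ whenever $\varphi_n(n)\in\{0,1\}$, as one sees by taking $\varphi_n=1-f$.

Consider a two-stack machine that receives one coin per step and ignores its first input. It counts the number $n$ of ones before the first zero, and then computes $\varphi_n(n)$, ignoring later coins. If the result is $h\in\{0,1\}$, it raises a flag $f_h$ permanently.

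As in [16], one step of this machine is carried out by a fixed list of instructions of the form "register $:=[\text{rational affine function of the registers}]$". The control state is kept in binary registers, with the initial state coded by zeros. For a stack code $\zeta$, the value $[4\zeta]$ tests whether the stack is nonempty, and $[4\zeta-2]$ gives its top. Boolean functions are built from the gate $[2-v-v']$. The product of a bit $v$ and a number $\xi\in[0,1]$ is $[\xi+v-1]$, which allows us to select among the possible new stack codes.

Let the registers be $1,\dots,w-1$, and add a register $0$. Give each instruction a block of $w$ rounds, one for each register. In the round of the updated register, require $x_k=[G_k]$, where $G_k$ is the affine function of the instruction applied to the preceding block. For the other registers except $0$, require $x_k=[x_{k-w}]$. The coin is loaded through the constant term, with $*$ read as $0$. For register $0$, require
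$$x_k=\big[\,2\,\mathbb E_kx_{k+w}-\tfrac12+2f_1-2f_0\,\big], \tag{12}$$
with the flags taken from the preceding block.

Take $m=2w$, and pad the list so that one pass takes $P$ rounds, with $P$ a multiple of $2m$. Every requirement has the form $x_k=[\mathbb E_kG_k]$ with $G_k$ affine. It is equivalent to (8) for $F_k=(x_k-G_k)/M$, and a large $M$ puts the coefficients in $[-1,1]$. Theorem 3 gives an economy, which has equilibria because (8) has solutions.

In every solution, registers $1,\dots,w-1$ follow the machine. Let $\xi_n$ be the morning node at which the coins $1^n0$ have just been observed; its round belongs to register $0$. Suppose that $\varphi_n(n)=h\in\{0,1\}$. On all continuations of $\xi_n$, the flag $f_h$ is raised after the same number of rounds, and the other flag is never raised. From then on, (12) gives the value $h$. Backward induction in (12) gives the value $h$ at $\xi_n$.

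Every equilibrium therefore has $q(\xi_n)=1+\delta+\delta h$. Since $\varepsilon=\delta/3$, comparing a computable approximation with $1+3\delta/2$ would produce the function $f$ excluded above. This proves (i).

For (ii), use for each $n$ a machine that ignores the coins and computes $\varphi_n(n)$. The same argument applies at the root. □

**Remark 2.** Both constructions rely on exact cancellations, and we make no claim about generic economies. Whether uncomputable equilibria occur for power utility without a subsistence level remains open.
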